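# Painlevé–Kuratowski limits, scalarization and well-posedness in set optimization with the Minkowski order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study set optimization problems ordered through the Minkowski difference, with a compact feasible set and a continuous compact-valued objective. For every tolerance $\epsilon\ge0$, we determine all Painlevé–Kuratowski limits of the approximate solution sets when the objective, the feasible set and the tolerance are perturbed. They are exactly the closed $\epsilon$-dominating subsets of the feasible set. For convex values in a Banach space, one explicit upper bound must be added. This gives the optimal form of the lower convergence theorem of Li and Yang. It also replaces their upper convergence theorem, which we show to be false, by a necessary and sufficient condition. For $\epsilon>0$, we select subsets of the perturbed solution sets that always converge, provided that the error level is known. No rule can do this for the weak solution sets in general. Finally, we remove the compactness assumption from two of their well-posedness theorems and prove the converse of one.

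**Keywords:** set optimization; Minkowski difference; approximate solution; Painlevé–Kuratowski convergence; scalarization; well-posedness

**Mathematics Subject Classification:** 49J53, 49K40, 90C31, 90C48

## 1. Introduction

Optimization problems with set-valued objectives arise whenever a decision has a range of possible outcomes; see [1] for the theory and its applications. Under the set criterion of Kuroiwa [2], decisions are ranked by comparing their whole outcome sets. Karaman et al. [3] used the Minkowski difference to define one such comparison, the $m$-order, which is a partial order on bounded sets.

Data are seldom exact, so the convergence of approximate solutions has received much attention. Han et al. [4] obtained Painlevé–Kuratowski convergence results under continuity and convexity assumptions. For the lower set less relation, Han and Huang [5] proved continuity of the scalarizing function, and Han [6] recently established compactness and stability of the approximate weak solution sets. Peng et al. [7] treated general ordering sets. For orders defined by the Minkowski difference, Ansari et al. [8] studied convergence by means of local Lipschitz and quasiconnectedness conditions. Li and Yang [9] assumed only a fixed continuous compact-valued objective and a compact limiting feasible set. They stated upper convergence of the weak approximate solutions and lower convergence of the approximate solutions [9, Theorems 4.5 and 4.8].

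Well-posedness for such orders was studied through scalarization by Zhou et al. [10] and by Li and Yang [9]. For compact values, the latter authors proved that DH-well-posedness is equivalent to Tykhonov well-posedness of a scalar problem [9, Theorem 5.13]. For generalized L-well-posedness they obtained one implication [9, Theorem 5.18].

Our main result, Theorem 4.6, describes every limit that the perturbed solution sets can have when the objective is perturbed as well. Let the feasible set $G$ be compact and the objective be continuous and compact-valued. A closed set $C\subseteq G$ is such a limit if and only if every point of $G\setminus C$ is $\epsilon$-dominated by a point of $C$. If all values are convex and lie in a Banach space, $C$ must also lie in an explicit set $R(\epsilon)$. Exact solutions, $\epsilon=0$, are included. To our knowledge, only sufficient conditions for convergence were previously available for this order. For a fixed objective, we show that the upper convergence theorem of [9] fails and find the exact hypothesis that repairs it.

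Section 2 collects notation and auxiliary facts. Section 3 examines the scalarization and the case of a fixed objective. Section 4 contains the main theorem, two ways of restoring two-sided convergence, and an impossibility result. Section 5 deals with well-posedness.

## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $\mathbb B$ be the closed unit ball of $Y$. Let $K\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. We write
$$\operatorname{ex}(A,B)=\sup_{a\in A}d(a,B),\qquad H(A,B)=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\}.$$
The family $\mathcal C(Y)$ of nonempty compact subsets of $Y$ carries the metric $H$. The symbol $A-B$ means $\{a-b:a\in A,\ b\in B\}$.

For $S_n\subseteq X$, let $\operatorname{Li}S_n=\{x:d(x,S_n)\to0\}$ and $\operatorname{Ls}S_n=\{x:\liminf d(x,S_n)=0\}$. Both sets are closed. If both equal $S$, then $S_n$ converges to $S$ in the Painlevé–Kuratowski sense, written $S_n\xrightarrow{K}S$. Note that $H(S_n,S)\to0$ implies $S_n\xrightarrow{K}\operatorname{cl}S$.

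For nonempty bounded $A,B\subseteq Y$ and $\epsilon\ge0$, define
$$\begin{aligned}
A\le^m_\epsilon B&\iff A+\epsilon e+k\subseteq B\ \text{ for some }k\in K,\\
A<^m_\epsilon B&\iff A+\epsilon e+k\subseteq B\ \text{ for some }k\in\operatorname{int}K,\\
A\ll_\epsilon B&\iff A+\epsilon e+k\subseteq \operatorname{int}B\ \text{ for some }k\in K.
\end{aligned}$$
The first two relations are those of [3, 9]. We omit the subscript when $\epsilon=0$. By iteration, $A+z\subseteq A$ forces $z=0$. Hence $\le^m$ is a partial order, $A<^m_\epsilon A$ never holds, and $A\le^m_\epsilon A$ fails for $\epsilon>0$. The relation $\le^m_\epsilon$ is transitive and implies $\le^m$. If $A$ is compact, then $A\ll_\epsilon B$ implies $A<^m_\epsilon B$, because a small positive multiple of $e$ can be added to $k$.

Let $F$ have nonempty bounded values on a nonempty set $G\subseteq X$, and consider
$$\text{(SOP)}\qquad \min F(x)\quad\text{s.t. }x\in G.$$

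**Definition 2.1.** For $\epsilon\ge0$, a point $x\in G$ belongs to

(i) $E(\epsilon,F,G)$ if $y\in G$ and $F(y)\le^m_\epsilon F(x)$ imply $F(y)=F(x)$;

(ii) $W(\epsilon,F,G)$ if no $y\in G$ satisfies $F(y)<^m_\epsilon F(x)$;

(iii) $R(\epsilon,F,G)$ if no $y\in G$ satisfies $F(y)\ll_\epsilon F(x)$.

The first two are the sets of $\epsilon$-$m$-minimal and weak $\epsilon$-$m$-minimal approximate solutions of [9]. For the unperturbed data we write $E(\epsilon)$, $W(\epsilon)$ and $R(\epsilon)$. We have $E(\epsilon)\subseteq W(\epsilon)\subseteq E(\epsilon')$ for $\epsilon<\epsilon'$. For compact values, $W(\epsilon)\subseteq R(\epsilon)$.

**Definition 2.2.** The pair $(F,G)$ is *regular* if $G$ is nonempty and compact and $F:G\to\mathcal C(Y)$ is continuous.

For compact values, this continuity is equivalent to upper and lower semicontinuity together. For a regular pair, $F(G)=\bigcup_{x\in G}F(x)$ is compact.

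**Lemma 2.3.** [1] *The function $\varphi(z)=\inf\{t:te-z\in K\}$ is real-valued, Lipschitz, sublinear and $K$-increasing. Moreover, $\varphi(z+te)=\varphi(z)+t$, and*
$$\varphi(z)\le t\iff te-z\in K,\qquad \varphi(z)<t\iff te-z\in\operatorname{int}K.$$

**Lemma 2.4.** [11] *If $A+Q\subseteq B+Q$, where $B$ is closed and convex and $Q$ is nonempty and bounded, then $A\subseteq B$.*

**Lemma 2.5.** *Let $A_n\to A$ and $B_n\to B$ in $\mathcal C(Y)$, with $B_n$ convex, and let $0\le\epsilon_n\to\epsilon$. If $A\ll_\epsilon B$, then $A_n\ll_{\epsilon_n}B_n$ for large $n$. In particular, $R(\epsilon)$ is closed if $(F,G)$ is regular and $F$ is convex-valued.*

*Proof.* Choose $k\in K$ and $r>0$ with $A+\epsilon e+k+3r\mathbb B\subseteq B$. For large $n$,
$$A_n+\epsilon_ne+k+2r\mathbb B\subseteq B\subseteq B_n+r\mathbb B.$$
Lemma 2.4 gives $A_n+\epsilon_ne+k+r\mathbb B\subseteq B_n$. □

**Lemma 2.6.** *Let $G$ be compact, and let $P_s\subseteq Q_s\subseteq G$ for $s>0$. Suppose that $Q_s\subseteq P_t$ or $Q_t\subseteq P_s$ whenever $s\ne t$. Then $\operatorname{cl}P_s=\operatorname{cl}Q_s$ for all but countably many $s$.*

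*Proof.* Fix a countable base of $G$. If the closures differ, some member of the base meets $Q_s$ and misses $P_s$. By hypothesis, no member does this for two values of $s$. □

## 3. Scalarization and its continuity

The scalarizing function of [3] is $I^m_e(A,B)=\inf\{t:A\le^m B+te\}$, with $\inf\emptyset=+\infty$. The order characterizations below are essentially those of [3].

**Proposition 3.1.** *For nonempty bounded sets $A$ and $B$,*
$$I^m_e(A,B)=\inf\{\varphi(z):A\subseteq B+z\}\in(-\infty,+\infty].\tag{3.1}$$
*Furthermore:*

*(i) $I^m_e(A,A)=0$, and $I^m_e(A,B)<t$ if and only if $A<^mB+te$;*

*(ii) on $\mathcal C(Y)\times\mathcal C(Y)$, the function $I^m_e$ is lower semicontinuous, and $I^m_e(A,B)\le t$ if and only if $A\le^mB+te$.*

*Proof.* By Lemma 2.3, $A\le^mB+te$ means that $A\subseteq B+z$ for some $z$ with $\varphi(z)\le t$. The same holds for $<^m$ with $\varphi(z)<t$. Every such $z$ lies in the bounded set $A-B$. This proves (3.1) and (i).

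Let $A_n\to A$ and $B_n\to B$ in $\mathcal C(Y)$, and suppose that $A_n\subseteq B_n+z_n$. Then $d(z_n,A-B)\to0$. As $A-B$ is compact, a subsequence of $z_n$ converges to some $z$, and $A\subseteq B+z$. Continuity of $\varphi$ gives lower semicontinuity. Applied to constant sequences of sets, the argument shows that a finite infimum in (3.1) is attained. □

We also need a real-valued scalarization, namely
$$\rho(A,B)=\inf_{k\in K}\operatorname{ex}(A+k,B).$$

**Proposition 3.2.** *On $\mathcal C(Y)$, we have $|\rho(A,B)-\rho(A',B')|\le H(A,A')+H(B,B')$, and $\rho(A,B)=0$ if and only if $A\le^mB$. In particular, $\le^m$ is a closed relation.*

*Proof.* The estimate holds for $\operatorname{ex}(A+k,B)$ for each $k$, and hence for the infimum. Suppose that $\operatorname{ex}(A+k_n,B)\to0$ with $k_n\in K$. Then $d(k_n,B-A)\to0$, so a subsequence converges to some $k\in K$ with $A+k\subseteq B$. The converse is immediate. □

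We can now settle upper convergence in the setting of [9], where the objective is fixed.

**Theorem 3.3.** *Let $F:X\to\mathcal C(Y)$ be continuous, and put $\gamma(y,x)=I^m_e(F(y),F(x))$.*

*(i) The function $\gamma:X\times X\to(-\infty,+\infty]$ is continuous if and only if all values of $F$ are translates of one set.*

*(ii) The inclusion*
$$\operatorname{Ls}W(\epsilon_n,F,G_n)\subseteq W(\epsilon,F,G)\tag{3.2}$$
*holds for every nonempty compact $G$, all nonempty $G_n$ with $H(G_n,G)\to0$, and all $0\le\epsilon_n\to\epsilon$ if and only if $\min\{\gamma,0\}$ is continuous.*

*Proof.* (i) By (3.1), the finite values of $\gamma$ are locally bounded. Together with lower semicontinuity, this shows that $\{\gamma<+\infty\}$ is closed. This set contains the diagonal. If $\gamma$ is continuous, it is also open, and therefore equals $X\times X$. For any $x,y$, there are then $z,z'$ with
$$F(y)\subseteq F(x)+z\subseteq F(y)+z+z'.$$
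Thus $z+z'=0$ and $F(y)=F(x)+z$.

Conversely, let $F(x)=a(x)+D$. Comparing the maxima of a norming functional of $z$ on $D+z$ and on $D$ gives $H(D+z,D)=\|z\|$. Hence $a$ is continuous, and so is $\gamma(y,x)=\varphi(a(y)-a(x))$.

(ii) By Proposition 3.1, $x\in G$ belongs to $W(\epsilon,F,G)$ exactly when $\min\{\gamma(y,x),0\}\ge-\epsilon$ for all $y\in G$. Every $y\in G$ is a limit of points $y_n\in G_n$, and $\operatorname{Ls}G_n\subseteq G$. Continuity of $\min\{\gamma,0\}$ therefore gives (3.2) by passing to the limit.

If $\min\{\gamma,0\}$ is not continuous, it is not upper semicontinuous. There are then $(y_n,x_n)\to(y,x)$ and $\epsilon\ge0$ with $\gamma(y,x)<-\epsilon\le\gamma(y_n,x_n)$. For $G_n=\{x_n,y_n\}$ and $G=\{x,y\}$, we get $x_n\in W(\epsilon,F,G_n)$ and $x\notin W(\epsilon,F,G)$. □

**Example 3.4.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $e=1$. For compact intervals,
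$$[a,b]\le^m_\epsilon[a',b']\iff b-a\le b'-a'\ \text{ and }\ b+\epsilon\le b'.\tag{3.3}$$
For $<^m_\epsilon$ the second inequality is strict, and for $\ll_\epsilon$ both are strict. Put
$$p(x)=\max\{1,2-|x-1|\},\qquad F(x)=[x-p(x),x].$$
Let $G=[0,3]$, $G_n=[1/n,3]$ and $\epsilon_n=\epsilon\in[0,1]$. Since $p(0)=1=\min p$, we have $W(\epsilon,F,G)=[0,\epsilon]$. On $G_n$, however, $p=1$ only on $[2,3]$. Hence $[2,2+\epsilon]\subseteq W(\epsilon,F,G_n)$ for every $n$. Thus (3.2) fails, although its right-hand side is closed.

**Remark 3.5.** Example 3.4 satisfies all hypotheses of [9, Theorem 4.5 and Corollary 4.6], which are equivalent by [9, Theorem 3.9]. Both statements are therefore false. Their proof uses [9, Lemma 4.4], which asserts that $\gamma$ is always continuous. By Theorem 3.3(i), this holds only when (SOP) reduces to a vector optimization problem.

## 4. Limits of the approximate solution sets

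In this section the objective is perturbed too. Unless stated otherwise, $(F,G)$ is regular and $\epsilon\ge0$.

**Definition 4.1.** A *perturbation* of $(\epsilon,F,G)$ is a sequence $(\epsilon_n,F_n,G_n)$, with $0\le\epsilon_n\to\epsilon$, $G_n\subseteq X$ and $F_n:G_n\to\mathcal C(Y)$, that has the following properties.

(i) There are *error levels* $\delta_n\to0$ such that every point of $G$ is paired with some point of $G_n$, and conversely. Here $x\in G$ and $x'\in G_n$ are *paired* if
$$\|x-x'\|\le\delta_n\quad\text{and}\quad H(F(x),F_n(x'))\le\delta_n.$$

(ii) The pair $(F_n,G_n)$ is regular whenever $\epsilon_n=0$.

The perturbation is *convex* if every $F_n$ is convex-valued. We write $E_n=E(\epsilon_n,F_n,G_n)$ and $W_n=W(\epsilon_n,F_n,G_n)$.

**Remark 4.2.** Condition (i) has the following consequences. Each $F_n(G_n)$ is bounded. Each point of $G$ is a limit of points of $G_n$. Each sequence $x_n\in G_n$ has a convergent subsequence. If $x_n\to x$ along a subsequence, then $x\in G$ and $F_n(x_n)\to F(x)$ along it. Condition (ii) only guarantees enough exact solutions.

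In [9], $F_n=F$ is continuous on $X$, $\operatorname{ex}(G_n,G)\to0$ and $G\subseteq\operatorname{Li}G_n$. Compactness of $G$ then gives $H(G_n,G)\to0$, and the continuity of $F$ is uniform at the points of $G$. So (i) holds for large $n$.

**Definition 4.3.** A set $C\subseteq G$ is *$\epsilon$-dominating* if for every $x\in G\setminus C$ there is $y\in C$ with $F(y)\le^m_\epsilon F(x)$.

Such a set is nonempty, and its supersets in $G$ are again $\epsilon$-dominating. The next lemma is the usual domination property.

**Lemma 4.4.** *Let $G$ be any nonempty set in $X$ and $F:G\to\mathcal C(Y)$. Suppose that $\epsilon>0$ and $F(G)$ is bounded, or that $\epsilon=0$ and $(F,G)$ is regular. Then $E(\epsilon)$ is $\epsilon$-dominating.*

*Proof.* Let $\epsilon>0$. From a point $x\notin E(\epsilon)$, pass to a point $y$ with $F(y)\le^m_\epsilon F(x)$, and repeat. The bounded function $x\mapsto\max_{F(x)}\varphi$ decreases by at least $\epsilon$ at each step. The process therefore ends in $E(\epsilon)$, and transitivity applies.

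Let $\epsilon=0$. The sections $S(x)=\{y\in G:F(y)\le^mF(x)\}$ are nonempty, and they are compact by Proposition 3.2. A chain of sections has a common point, whose section lies in all of them. By Zorn's lemma, each $S(x)$ contains a minimal section $S(y)$. Antisymmetry gives $y\in E(0)$. □

The following construction is the key step. It makes prescribed points minimal, while (P2) preserves the domination of all points away from them.

**Lemma 4.5.** *Let $P=\{x_1,\dots,x_N\}\subseteq G$ be nonempty and let $\delta>0$. There are a continuous map $\Phi:G\to\mathcal C(Y)$ and a set $D\in\mathcal C(Y)$ such that:*

*(P1) $H(\Phi(x),F(x))\le\delta$ for all $x\in G$;*

*(P2) $\Phi(x)\subseteq F(x)+D$ for all $x\in G$, with equality if $d(x,P)\ge\delta$;*

*(P3) if $x\in P$, $y\in G$ and $\Phi(y)\le^m_\epsilon\Phi(x)$, then $y\in P$ and $\Phi(y)=\Phi(x)$.*

*If $Y$ is a Banach space, $F$ is convex-valued and $P\subseteq R(\epsilon)$, then $\Phi$ can be chosen convex-valued.*

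*Proof.* **General values.** We make the values on $P$ finite and mutually incomparable, and all other values infinite.

Put $\tau=\delta/6$ and $v=e/\|e\|$. Choose finite sets $A_i\subseteq F(x_i)$ with $H(A_i,F(x_i))\le\tau$. Choose distinct $s_1,\dots,s_N\in(0,\tau]$ such that $2\max_i s_i$ is less than the norm of every nonzero element of $\bigcup_j(A_j-A_j)$. Set $B_i=A_i+\{0,s_iv\}$.

For $i\ne j$, no translate of $B_i$ lies in $B_j$. Otherwise $s_iv\in B_j-B_j$, so one of the nonzero vectors $s_iv$ and $(s_i\pm s_j)v$ would belong to $A_j-A_j$. Their norms are too small for this.

Define the compact sets
$$Z=(F(G)-F(G))\cap2\tau\mathbb B,$$
$$D_0=\{\lambda z+\mu v:z\in Z,\ 0\le\lambda\le1,\ 0\le\mu\le\tau\},\qquad D=D_0+D_0.$$
For $0\le\lambda\le1$, we have $0\in\lambda D_0\subseteq D_0$ and $0\in\lambda D\subseteq D\subseteq\delta\mathbb B$.

Choose $r\in(0,\delta/2]$ such that the sets $U_i=\{x\in G:\|x-x_i\|\le2r\}$ are disjoint and $H(F(x),F(x_i))\le\tau$ on $U_i$. For $x\in U_i$ we have $H(F(x),A_i)\le2\tau$. Hence $A_i\subseteq F(x)+Z$ and $F(x)\subseteq A_i+Z$, so that
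$$B_i\subseteq F(x)+D_0,\qquad F(x)\subseteq B_i+D_0.\tag{4.1}$$
Write $u=\|x-x_i\|/r$ for $x\in U_i$, and define
$$\Phi(x)=\begin{cases}
B_i+uD_0,&x\in U_i,\ 0\le u\le1,\\
(B_i+D_0)\cup\big(F(x)+(u-1)D\big),&x\in U_i,\ 1\le u\le2,\\
F(x)+D,&d(x,P)\ge2r.
\end{cases}$$
By (4.1), the formulas agree at $u=1$ and at $u=2$. Each is continuous on a closed subset of $G$, so $\Phi$ is continuous. Property (P2) follows from (4.1). Each $\Phi(x)$ contains $F(x)$ or a set $A_i$ with $H(A_i,F(x))\le2\tau$. Together with (P2), this gives (P1).

If $y\notin P$, then $\Phi(y)$ contains a nondegenerate segment parallel to $v$. No translate of it lies in the finite set $\Phi(x_i)=B_i$. Nor does a translate of $B_j$ for $j\ne i$. Thus $\Phi(y)\le^m_\epsilon\Phi(x_i)$ forces $y=x_i$, which proves (P3).

**Convex values.** We first find a compact convex set $Q$ with $0\in Q\subseteq\mathbb B$ such that
$$F(y)+sQ\not\le^m_\epsilon F(x)\qquad\text{for all }x\in R(\epsilon),\ y\in G,\ s>0.\tag{4.2}$$
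If $\dim Y<\infty$, take $Q=\mathbb B$. Otherwise, the compact set $M=F(G)-F(G)$ contains no ball. Choose $q_j$ with $\|q_j\|\le1/j$ and $q_j/j\notin M$. Let $Q$ be the closed convex hull of $\{0,q_1,q_2,\dots\}$, which is compact because $Y$ is complete. For $j\ge1/s$, both $0$ and $q_j/j$ belong to $sQ$. A translate of $F(y)+sQ$ inside $F(x)$ would thus give $q_j/j\in M$. This proves (4.2).

Let $n_i\in\{1,\dots,N\}$ be the number of indices $l$ with $F(x_i)\le^mF(x_l)$. Since $\le^m$ is a partial order,
$$F(x_j)\le^mF(x_i)\ \Longrightarrow\ n_j\ge n_i,\ \text{ with equality only if }F(x_j)=F(x_i).\tag{4.3}$$
Take $\beta>0$ smaller than every positive number among the $\rho(F(x_j),F(x_i))$. Choose $\alpha>0$ so small that $\alpha N<\delta$, that $\alpha N<\|x_i-x_j\|$ for $i\ne j$, and that
$$y\in G,\ \|y-x_j\|\le\alpha N\ \Longrightarrow\ H(F(y),F(x_j))+2\alpha N\le\beta.$$
Put
$$t(x)=\min\Big\{\delta,\ \min_j\big(\alpha n_j+\|x-x_j\|\big)\Big\},\qquad\Phi(x)=F(x)+t(x)Q,\qquad D=\delta Q.$$
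Then $\Phi$ is continuous and convex-valued, (P1) and (P2) hold, and $t(x_i)=\alpha n_i$.

Suppose that $\Phi(y)\le^m_\epsilon\Phi(x_i)$. If $t(y)>t(x_i)$, cancelling $t(x_i)Q$ by Lemma 2.4 contradicts (4.2). Hence $t(y)\le\alpha n_i<\delta$, and some $j$ satisfies
$$\alpha n_j+\|y-x_j\|\le\alpha n_i.\tag{4.4}$$
As $\rho(\Phi(y),\Phi(x_i))=0$, Proposition 3.2 yields
$$\rho(F(x_j),F(x_i))\le H(F(x_j),F(y))+t(y)+t(x_i)\le\beta.$$
By the choice of $\beta$, we get $F(x_j)\le^mF(x_i)$. Now (4.3) and (4.4) give $y=x_j$, $n_j=n_i$ and $F(x_j)=F(x_i)$. Hence $\Phi(y)=\Phi(x_i)$, and (P3) holds. □

We now state the main result.

**Theorem 4.6.** *Let $(F,G)$ be regular, $\epsilon\ge0$ and $C\subseteq X$. The following are equivalent:*

*(a) $C$ is a closed $\epsilon$-dominating subset of $G$;*

*(b) there are continuous maps $F_n:G\to\mathcal C(Y)$ converging uniformly to $F$ such that $E(\epsilon,F_n,G)$ and $W(\epsilon,F_n,G)$ converge to $C$, in both the Painlevé–Kuratowski and the Hausdorff sense;*

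*(c) $C=\operatorname{Ls}S_n$ for some perturbation and some sets $S_n$ with $E_n\subseteq S_n\subseteq W_n$.*

*Suppose in addition that $Y$ is a Banach space and $F$ is convex-valued. Then the equivalence remains true if $C\subseteq R(\epsilon)$ is added to (a) and the maps $F_n$ in (b) and (c) are required to be convex-valued.*

*Proof.* (a)⇒(b). Choose a finite set $P_n\subseteq C$ with $H(P_n,C)\le1/n$. Let $\Phi_n$ and $D_n$ be given by Lemma 4.5 for $P=P_n$ and $\delta=1/n$. Define
$$F_n(x)=\Phi_n(x)+\tfrac1n d(x,C)\,e.$$
These maps are continuous and converge uniformly to $F$. In the convex case they are convex-valued.

Let $x\in P_n$ and $F_n(y)\le^m_\epsilon F_n(x)$. Since $\Phi_n(y)\le^mF_n(y)$ and $F_n(x)=\Phi_n(x)$, we have $\Phi_n(y)\le^m_\epsilon\Phi_n(x)$. By (P3), $y\in P_n$ and $F_n(y)=F_n(x)$. Thus $x\in E(\epsilon,F_n,G)$.

Next let $x\in G$ with $d(x,C)\ge1/n$. There are $y\in C$ and $k\in K$ with $F(y)+\epsilon e+k\subseteq F(x)$. By (P2),
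$$F_n(y)+\epsilon e+k+\tfrac1nd(x,C)e\subseteq F(x)+D_n+\tfrac1nd(x,C)e=F_n(x).$$
As $k+\frac1nd(x,C)e\in\operatorname{int}K$, it follows that $x\notin W(\epsilon,F_n,G)$. Altogether,
$$P_n\subseteq E(\epsilon,F_n,G)\subseteq W(\epsilon,F_n,G)\subseteq\{x:d(x,C)<1/n\},$$
which proves (b).

(b)⇒(c). Take the perturbation $(\epsilon,F_n,G)$ and $S_n=E_n$.

(c)⇒(a). The set $C$ is closed and lies in $G$. Let $x\in G\setminus C$, and choose $x_n\in G_n$ with $x_n\to x$. For large $n$ we have $x_n\notin S_n$, and hence $x_n\notin E_n$. Lemma 4.4 provides $y_n\in E_n$ with
$$F_n(y_n)+\epsilon_ne\le^mF_n(x_n).$$
A subsequence of $y_n$ converges to some $y\in C$. By Remark 4.2 and the closedness of $\le^m$, we obtain $F(y)\le^m_\epsilon F(x)$.

It remains to show that $C\subseteq R(\epsilon)$ in the convex case. Suppose that $x\in C$, $y\in G$ and $F(y)\ll_\epsilon F(x)$. Along a subsequence, choose $x_n\in S_n$ and $y_n\in G_n$ converging to $x$ and $y$. Lemma 2.5 gives $F_n(y_n)\ll_{\epsilon_n}F_n(x_n)$ for large $n$. This contradicts $x_n\in W_n$. □

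**Corollary 4.7.** *Let $(F,G)$ be regular and $\epsilon\ge0$. Consider either all perturbations, with $V=G$, or, when $Y$ is a Banach space and $F$ is convex-valued, all convex perturbations, with $V=R(\epsilon)$.*

*(i) The inclusion $\operatorname{Ls}W_n\subseteq W(\epsilon)$ holds for every perturbation if and only if $W(\epsilon)=V$.*

*(ii) A point lying in all closed $\epsilon$-dominating sets belongs to $\operatorname{Li}E_n$ for every perturbation.*

*(iii) Let $\epsilon>0$, or let $F$ be injective. Then $\operatorname{cl}E(\epsilon)\subseteq\operatorname{Li}E_n$ for every perturbation. The possible limits of $E_n$, and of $W_n$, are exactly the closed sets $C$ with*
$$\operatorname{cl}E(\epsilon)\subseteq C\subseteq V.$$
*Moreover, $E_n$ and $W_n$ converge for every perturbation if and only if $\operatorname{cl}E(\epsilon)=V$, and their limit is then $V$.*

*Proof.* (i) By Lemmas 2.5 and 4.4, $V$ is the largest set satisfying (a) in the relevant version of Theorem 4.6.

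(ii) A point outside $\operatorname{Li}E_n$ lies outside the upper limit of some subsequence of $E_n$. That upper limit is closed and $\epsilon$-dominating by Theorem 4.6.

(iii) Let $C$ be $\epsilon$-dominating and $x\in E(\epsilon)\setminus C$. Some $y\in C$ satisfies $F(y)\le^m_\epsilon F(x)$, and so $F(y)=F(x)$. This is impossible under either hypothesis. By Lemma 4.4, the $\epsilon$-dominating sets are therefore exactly the supersets of $E(\epsilon)$ in $G$. The first two assertions now follow from (ii) and Theorem 4.6.

If $\operatorname{cl}E(\epsilon)=V$, then $V\subseteq\operatorname{Li}E_n\subseteq\operatorname{Ls}W_n\subseteq V$, which gives convergence. Otherwise, interlace two perturbations having the limits $\operatorname{cl}E(\epsilon)$ and $V$. □

**Remark 4.8.** (i) Corollary 4.7(iii) contains [9, Theorem 4.8], whose scalarized solution sets are defined for positive tolerances. It also allows the objective to vary, avoids [9, Lemma 4.4], and shows that the lower bound $\operatorname{cl}E(\epsilon)$ cannot be enlarged.

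(ii) Penalizing by a distance function is a familiar device in the theory of essential efficient solutions; compare [12]. The additional ingredient here is Lemma 4.5.

**Example 4.9.** In Example 3.4, $F$ is injective, $\operatorname{cl}E(\epsilon)=[0,\epsilon]$ and $R(\epsilon)=[0,\epsilon]\cup[2,3]$. Under interval-valued perturbations, the limits are exactly the sets $[0,\epsilon]\cup Z$ with $Z\subseteq[2,3]$ closed. Under compact-valued perturbations, every closed set between $[0,\epsilon]$ and $[0,3]$ occurs.

For convex values in finite dimensions, an explicit and arbitrarily small change of $F$ enforces the criterion of Corollary 4.7(iii). Let $\dim Y<\infty$. Choose $\ell\in Y^*$ strictly positive on $K\setminus\{0\}$ and a sequence $(u_j)$ dense in the unit sphere of $Y^*$. With $h_A(u)=\max_{a\in A}u(a)$, put
$$\Psi(A)=h_A(\ell)+\sum_{j\ge1}2^{-j}\big(h_A(u_j)+h_A(-u_j)\big),$$
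$$\psi(x)=\Psi(F(x))-\min_{y\in G}\Psi(F(y)),\qquad F^s(x)=F(x)+s\psi(x)\mathbb B\quad(s\ge0).$$
Since $\Psi$ is Lipschitz, each pair $(F^s,G)$ is regular.

**Theorem 4.10.** *Let $\dim Y<\infty$, let $(F,G)$ be regular with convex values, and suppose that $\epsilon>0$ or $F$ is injective.*

*(i) For all but countably many $s>0$, every convex perturbation of $(\epsilon,F^s,G)$ satisfies*
$$E_n,\ W_n\xrightarrow{K}\operatorname{cl}E(\epsilon,F^s,G)=\operatorname{cl}W(\epsilon,F^s,G).$$

*(ii) If $0<s_n\to0$, then $W(\epsilon,F^{s_n},G)\xrightarrow{K}\operatorname{cl}E(\epsilon,F,G)$.*

*Proof.* Let $A,B$ be compact and convex, with $A+k\subseteq B$ and $k\in K$. Then $\Psi(A)+\ell(k)=\Psi(A+k)\le\Psi(B)$. If $\Psi(A)=\Psi(B)$, then $k=0$ and $h_A(u_j)=h_B(u_j)$ for all $j$, so $A=B$. Thus $\Psi$ is strictly increasing for $\le^m$. Also,
$$\Psi(F^s(x))=\big(1+s\Psi(\mathbb B)\big)\psi(x)+\min_{y\in G}\Psi(F(y)),\qquad\Psi(\mathbb B)>0.\tag{4.5}$$
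By (4.5) and Lemma 2.4, $F^s$ is injective whenever $F$ is.

Let $0\le s<t$ and $x\in G\setminus E(\epsilon,F^s,G)$. There are $y\in G$ and $k\in K$ with $F^s(y)+\epsilon e+k\subseteq F^s(x)$ and $F^s(y)\ne F^s(x)$. By (4.5), $\psi(y)<\psi(x)$. Adding $(t-s)\psi(x)\mathbb B$ to both sides of the inclusion gives
$$F^t(y)+\epsilon e+k+(t-s)\big(\psi(x)-\psi(y)\big)\mathbb B\subseteq F^t(x).$$
Consequently,
$$R(\epsilon,F^t,G)\subseteq E(\epsilon,F^s,G)\qquad(0\le s<t).\tag{4.6}$$
By Lemmas 2.5 and 2.6, $\operatorname{cl}E(\epsilon,F^s,G)=R(\epsilon,F^s,G)$ for all but countably many $s$. Corollary 4.7(iii) gives (i). It also gives the lower convergence in (ii), and the upper convergence follows from (4.6) with $s=0$. □

Without convexity, and in any dimension, convergence can be restored by discarding the solutions that are nearly dominated. Define
$$\sigma(x)=\min_{y\in G}\rho(F(y)+\epsilon e,F(x)),\qquad\sigma_n(x)=\inf_{y\in G_n}\rho(F_n(y)+\epsilon_ne,F_n(x)).$$
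Let $\omega(s)=\operatorname{ex}(E(\epsilon),\{x\in G:\sigma(x)>s\})$, with $\omega(s)=+\infty$ if the second set is empty.

**Theorem 4.11.** *Let $(F,G)$ be regular and $\epsilon>0$. Consider a perturbation with error levels $\delta_n$. Put $\theta_n=2\delta_n+|\epsilon_n-\epsilon|\,\|e\|$, choose $\eta_n\ge\theta_n$ with $\eta_n\to0$, and set*
$$T_n=\{x\in G_n:\sigma_n(x)>\eta_n\}.$$
*Then $T_n\subseteq E_n$ and*
$$H(T_n,E(\epsilon))\le\delta_n+\omega(\eta_n+\theta_n)\longrightarrow0.$$
*In particular, $T_n\xrightarrow{K}\operatorname{cl}E(\epsilon)$. For all but countably many $\epsilon>0$, this limit equals $\operatorname{cl}W(\epsilon)$.*

*Proof.* Proposition 3.2 gives $T_n\subseteq E_n$ and, since $\epsilon>0$, also $E(\epsilon)=\{\sigma>0\}$. Pairing the points $y$ in the two infima, we obtain
$$|\sigma_n(x')-\sigma(x)|\le\theta_n\qquad\text{for paired }x\in G,\ x'\in G_n.$$
Hence each point of $T_n$ is paired with a point of $E(\epsilon)$. Likewise, each point of $\{\sigma>\eta_n+\theta_n\}$ is paired with a point of $T_n$. This proves the estimate.

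For any $r>0$, the set $E(\epsilon)$ contains a finite $r$-net, on which $\sigma$ has a positive minimum. Thus $\omega(s)\le r$ for small $s$. The last assertion is Lemma 2.6 with $P_s=E(s)$ and $Q_s=W(s)$. □

**Example 4.12.** The factor $2$ in $\theta_n$ is optimal. Let $Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $G_n=G=\{0,1\}$ and $\epsilon_n=\epsilon>0$. For small $\delta_n>0$, put
$$F(0)=[0,1],\qquad F(1)=[\epsilon+1,\epsilon+2],$$
$$F_n(0)=[-\delta_n,1+\delta_n],\qquad F_n(1)=[\epsilon+1+\delta_n,\epsilon+2-\delta_n].$$
Then $\sigma_n(1)=2\delta_n$ for large $n$. Any threshold $\eta_n<2\delta_n$ retains the point $1\notin W(\epsilon)$.

No other rule can recover $\operatorname{cl}W(\epsilon)$ in all cases, or extend Theorem 4.11 to $\epsilon=0$.

**Theorem 4.13.** *Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $e=1$ and $\epsilon\ge0$. There are a compact set $G$ and a family $\mathcal F$ of continuous interval-valued maps on $G$ such that no map $T:\mathcal F\times(0,\infty)\to2^G$ satisfies*
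$$T(F_n,\delta_n)\xrightarrow{K}\operatorname{cl}W(\epsilon,F,G)\tag{4.7}$$
*for all $F,F_n\in\mathcal F$ with $\sup_{x\in G}H(F_n(x),F(x))\le\delta_n\to0$. For $\epsilon=0$, the same is true with $E$ in place of $W$.*

*Proof.* Let $S=\{0\}\cup\{1/j:j\ge1\}$ and $G=\{-1\}\cup S\cup(2+S)$. Let $\Omega$ be the set of sequences $u$ with $0\le u_j\le\frac1{2j(j+1)}$. It is complete in the supremum norm. For $u\in\Omega$, define
$$F_u(s)=[2s-2,s]\quad(s\in S),\qquad F_u(-1)=F_u(0)-\epsilon-1,$$
$$F_u(2)=F_u(0)-\epsilon,\qquad F_u(2+1/j)=F_u(1/j)-\epsilon-u_j.$$
These maps are continuous, and $\sup_xH(F_u(x),F_{u'}(x))=\|u-u'\|$. Take $\mathcal F=\{F_u:u\in\Omega\}$.

The point $0$ is not a weak solution, since $F_u(-1)<^m_\epsilon F_u(0)$. The values no longer than $F_u(1/j)$ occur at $1/i$ and $2+1/i$ with $i\le j$. By (3.3), those with $i<j$ do not $\epsilon$-dominate $F_u(1/j)$, because $1/i-u_i>1/j$. Finally, $F_u(2+1/j)<^m_\epsilon F_u(1/j)$ exactly when $u_j>0$. Therefore,
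$$W(\epsilon,F_u,G)\cap S=\{1/j:u_j=0\}.$$
For $\epsilon=0$, the same formula holds for $E$, and the rest of the proof applies to it unchanged.

Put $\chi(u)=1$ if some $u_j$ vanishes, and $\chi(u)=0$ otherwise. Both values are taken on dense subsets of $\Omega$.

Suppose that $T$ exists. Put $b(u,\delta)=1$ if $T(F_u,\delta)$ meets $S$, and $b(u,\delta)=0$ otherwise. Let $\Omega_N$ consist of those $u$ for which
$$b(u',\delta)=\chi(u)\quad\text{whenever }0<\delta\le1/N\text{ and }\|u'-u\|\le\delta.$$
These sets increase with $N$. Since $S$ is compact and open in $G$, (4.7) implies that they cover $\Omega$. If $u,u'\in\Omega_M$ and $\|u-u'\|\le1/M$, then
$$\chi(u)=b(u',1/M)=\chi(u').\tag{4.8}$$
By Baire's theorem, some $\Omega_N$ is dense in a nonempty open set $U$, which we may take of diameter at most $1/N$. By (4.8), $\chi$ is constant on $U\cap\Omega_N$. Every $u\in U$ belongs to some $\Omega_M$ with $M\ge N$ and lies within $1/M$ of a point of $U\cap\Omega_N$. By (4.8) again, $\chi$ is constant on $U$, a contradiction. □

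**Remark 4.14.** The regularization of Pareto sets in vector optimization goes back to Molodtsov [13] and Nefedov [14], and Theorem 4.11 follows their idea of matching a tolerance to the error level. Theorem 4.10 is analogous to the cone enlargement of Henig [15] and to the almost surely stable regularization of Dubov [16]. The category argument in Theorem 4.13 comes from Vinokurov's theory of regularizability [17].

## 5. Well-posedness for (SOP)

We first recall the notions used in [9]. Write $W=W(0)$.

**Definition 5.1.** [9] Problem (SOP) is *DH-well-posed* at $\bar x\in W$ if $\inf_{\alpha>0}\operatorname{diam}L(\bar x,k,\alpha)=0$ for each $k\in K$, where
$$L(\bar x,k,\alpha)=\{x\in G:F(x)\le^mF(\bar x)+\alpha k\}.$$
A sequence $x_n\in G$ is *generalized minimizing* if $F(x_n)\le^mF(y_n)+k_n$ for some $y_n\in W$ and $k_n\in K$ with $k_n\to0$. The problem is *generalized L-well-posed* if every such sequence has a subsequence converging to a point of $W$.

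**Definition 5.2.** [18] A function $G\to(-\infty,+\infty]$ is *generalized well-posed* if it has a minimizer and every minimizing sequence has a subsequence converging to a minimizer. It is *Tykhonov well-posed* if it has a unique minimizer, to which every minimizing sequence converges.

The scalar objectives of [9] are
$$f(x)=I^m_e(F(x),F(\bar x)),\qquad g(x)=\inf_{v\in W}I^m_e(F(x),F(v)).$$

**Theorem 5.3.** *Let $G\subseteq X$ be any nonempty set, and let $F$ have nonempty bounded values.*

*(i) Problem (SOP) is DH-well-posed at $\bar x\in W$ if and only if $f$ is Tykhonov well-posed.*

*(ii) If $W\ne\emptyset$, then (SOP) is generalized L-well-posed if and only if $g$ is generalized well-posed.*

*Proof.* (i) By Proposition 3.1, $f\ge0=f(\bar x)$, and for $\alpha>0$ and $k\in K$,
$$\{f<\alpha\}\subseteq L(\bar x,e,\alpha),\qquad L(\bar x,k,\alpha)\subseteq\{f\le\alpha\varphi(k)\}.$$
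Thus DH-well-posedness means that $\operatorname{diam}\{f\le\alpha\}\to0$ as $\alpha\downarrow0$. All these sets contain $\bar x$, so this is equivalent to Tykhonov well-posedness.

(ii) Proposition 3.1 gives $g\ge0$ on $G$ and $g=0$ on $W$. Let $x\in G\setminus W$. Then $F(y)+k\subseteq F(x)$ for some $y\in G$ and $k\in\operatorname{int}K$. Choose $s>0$ with $k-se\in K$. If $v\in W$ and $F(x)\subseteq F(v)+z$, then $F(y)\subseteq F(v)+z-k$, and so
$$0\le I^m_e(F(y),F(v))\le\varphi(z-k)\le\varphi(z)-s.$$
Hence $g(x)\ge s$. This shows that $\operatorname{argmin}g=W$.

A generalized minimizing sequence satisfies $g(x_n)\le\varphi(k_n)\to0$. Conversely, let $g(x_n)\to0$. For large $n$, put $k_n=(g(x_n)+1/n)e$. By Proposition 3.1(i), some $y_n\in W$ satisfies $F(x_n)\le^mF(y_n)+k_n$. Up to finitely many terms, the two notions of minimizing sequence therefore coincide. □

For regular data, DH-well-posedness is detected by a continuous function and implies stability under every perturbation.

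**Theorem 5.4.** *Let $(F,G)$ be regular, $\epsilon\ge0$ and $\bar x\in W$. The following are equivalent:*

*(a) (SOP) is DH-well-posed at $\bar x$;*

*(b) the only $y\in G$ with $F(y)\le^mF(\bar x)$ is $\bar x$;*

*(c) the continuous real-valued function $\rho(F(\cdot),F(\bar x))$ is Tykhonov well-posed;*

*(d) for every perturbation and all $x_n,\bar x_n\in G_n$ with $\bar x_n\to\bar x$ and $\limsup I^m_e(F_n(x_n),F_n(\bar x_n))\le0$, we have $x_n\to\bar x$.*

*In this case, $\bar x\in\operatorname{Li}E_n$ for every perturbation.*

*Proof.* (a)⇒(b). Every such $y$ lies, together with $\bar x$, in all the sets $L(\bar x,e,\alpha)$.

(b)⇒(c). By Proposition 3.2, the function is continuous and nonnegative on the compact set $G$, and $\bar x$ is its only zero.

(c)⇒(d). Let $y$ be a cluster point of $x_n$. Remark 4.2 and Proposition 3.1(ii) give $F(y)\le^mF(\bar x)$. Thus $\rho(F(y),F(\bar x))=0$ and $y=\bar x$. Every subsequence of $x_n$ has a cluster point, so $x_n\to\bar x$.

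(d)⇒(a). The constant perturbation, with $\bar x_n=\bar x$, shows that $f$ is Tykhonov well-posed. Apply Theorem 5.3(i).

Finally, by (b), every $\epsilon$-dominating set contains $\bar x$. Corollary 4.7(ii) gives the last assertion. □

**Remark 5.5.** Theorem 5.3(i) is [9, Theorem 5.13] without compact values. Its proof follows the level-set argument given there, with two inclusions in place of an equality. Theorem 5.3(ii) removes the same assumption from [9, Theorem 5.18] and adds the converse. Related scalar characterizations, for a different solution concept, appear in [10].

## References

1. A. A. Khan, C. Tammer, C. Zălinescu, *Set-valued optimization*, Springer, Berlin, 2015.
2. D. Kuroiwa, Some duality theorems of set-valued optimization with natural criteria, *Proc. Int. Conf. Nonlinear Anal. Convex Anal.*, World Scientific, 1999, 221–228.
3. E. Karaman, M. Soyertem, İ. Atasever Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, *Positivity*, **22** (2018), 783–802.
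4. Y. Han, K. Zhang, N. J. Huang, The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé–Kuratowski convergence, *Math. Meth. Oper. Res.*, **91** (2020), 175–196.
5. Y. Han, N. J. Huang, Continuity and convexity of a nonlinear scalarizing function in set optimization problems with applications, *J. Optim. Theory Appl.*, **177** (2018), 679–695.
6. Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, arXiv:2612.31957, 2026.
7. Z. Y. Peng, C. Y. Shao, Y. Zeng, Y. B. Xiao, Painlevé–Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone, *Taiwanese J. Math.*, **28** (2024), 611–636.
8. Q. H. Ansari, N. Hussain, P. K. Sharma, Convergence of the solution sets for set optimization problems, *J. Nonlinear Var. Anal.*, **6** (2022), 165–183.
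9. T. Li, M. Yang, Scalarization, convergence and well-posedness in set optimization, *J. Ind. Manag. Optim.*, **22** (2026), 1194–1213.
10. Z. Zhou, K. Feng, Q. H. Ansari, Well-posedness of set optimization problems with set order defined by Minkowski difference, *J. Optim. Theory Appl.*, **204** (2025), 31.
11. H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.*, **3** (1952), 165–169.
12. S. W. Xiang, Y. H. Zhou, On essential sets and essential components of efficient solutions for vector optimization problems, *J. Math. Anal. Appl.*, **315** (2006), 317–326.
13. D. Molodtsov, Regularization of a set of Pareto points, *USSR Comput. Math. Math. Phys.*, **18**(3) (1978), 68–74.
14. V. N. Nefedov, Approximation of a Pareto set, *USSR Comput. Math. Math. Phys.*, **24**(4) (1984), 19–28.
15. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.*, **36** (1982), 387–407.
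16. Yu. A. Dubov, Stability of Pareto-optimal vectorial estimates and $\varepsilon$-equilibrium solutions, *Autom. Remote Control*, **42** (1981), 815–821.
17. V. A. Vinokurov, On the concept of regularizability of discontinuous mappings, *USSR Comput. Math. Math. Phys.*, **11**(5) (1971), 1–21.
18. A. L. Dontchev, T. Zolezzi, *Well-posed optimization problems*, Lecture Notes in Mathematics 1543, Springer, Berlin, 1993.
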